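# Drawing the Landscape with Data: Generic Uniform Universality of Post-Norm Transformer Losses Below Two Frozen Blocks

Claude

*Autonomous unpublished manuscript*

## Abstract

Hessian analyses of Transformers seek the features of the loss landscape that the architecture imposes. We study this question globally, by asking which landscapes one fixed Transformer can have as its dataset varies. The model is a stack of single-head, bias-free, unmasked post-norm ReLU blocks with squared loss and continuous tokens. It has width at least five, full-size queries and keys, and residual branches of gain below one. Its last two blocks are frozen at generic values.

We prove that, outside a closed null set of weights, every continuous function of the remaining weights that respects the parameter symmetries is a uniform limit of shifted and rescaled training losses. The approximation holds on any compact set of such weights, at a context length that depends on neither the function nor the accuracy. No such theorem holds for multilayer perceptrons, for short contexts, or for the last block. The proof rests on a rigidity theorem for the same model: an arbitrarily small piece of one neuron's activation boundary, in one suitable context, determines all the trainable weights up to symmetry.

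**Keywords:** Transformers, Layer Normalization, Loss landscape, Universal approximation, Identifiability, Ax–Schanuel theorem.

## 1 Introduction

A loss landscape is made by an architecture and a dataset together. Ormaniec et al. (2024) computed the Hessian of self-attention in order to isolate the part played by the architecture. Petrov et al. (2025) extended the computation to the full post-norm block. They used it to bound the change in the landscape when one sample is added, and to discuss heterogeneous curvature and scaling laws.

These results describe the landscape near a point and for given data. They leave a more basic question open: what must be true of a Transformer's landscape whatever the data are? There are symmetries, such as permutations of neurons, and there are bounds on magnitude. There might also be relations between the losses at distant weights, or restrictions on where minima can lie.

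For the model of Petrov et al., stacked in depth and restricted as in Section 3, we show that every shape compatible with the symmetries can be approximated. The usual roles in universal approximation are exchanged. The network has a fixed size, its weights are the variables, and the dataset grows.

The starting point is particular to post-norm blocks. Their outputs have constant norm, so the squared loss is affine in the output, and the rescaled landscapes form a vector space. The difficulty is to find functions in this space that are concentrated near one weight vector and negligible at all others, although ReLUs switch throughout the parameter space.

**Contributions.** Under the assumptions of Section 3, with two generic blocks frozen on top and a closed null set of weights removed, we prove the following.

- An arbitrarily small piece of one activation boundary determines all trainable weights up to symmetry (Theorem 1).
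- For long contexts, rescaled landscapes are uniformly dense among symmetric continuous functions on compact sets (Theorem 2).
- The data can therefore place local minima near any prescribed weights and approximate any smoothed Hessian field. Moreover, an ensemble's predictions determine its distribution of weights (Section 5).

**Outline.** Section 2 discusses earlier work and Section 3 defines the model. Section 4 states the theorems and explains the construction. Section 5 draws consequences and Section 6 lists limitations. Appendix A contains auxiliary results and Appendix B proves the theorems.

## 2 Related Work

**Transformer Hessians and Dataset Size.** Zhang et al. (2024), Ormaniec et al. (2024) and Petrov et al. (2025) study how curvature differs between parameter blocks. Kiselev and Grabovoy (2024) relate Hessian norms to the change of the loss under new samples. Mei et al. (2018) prove that smooth empirical landscapes converge to their population limit. Our question concerns the set of all landscapes that can occur.

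**Prescribed Loss Surfaces.** The closest result is that of Czarnecki et al. (2019), who find every low-dimensional pattern in some section of the landscape of a sufficiently large network. There the section varies a few biases, while the network size and all other weights are chosen for the pattern. Here the network and its frozen weights are fixed first, and the pattern is a function of all the other weights. Auer et al. (1995) design data that give one neuron exponentially many minima. Thrush et al. (2026) show experimentally that synthetic data can write chosen patterns into a language model's weights.

**Identifiability.** Fefferman (1994) recovers deep tanh networks from their outputs. Phuong and Lampert (2020) and Rolnick and Kording (2020) recover ReLU networks using the arrangement of their activation boundaries. Henry et al. (2024) and Konda (2026a,b) study when attention networks and decoders are determined by the function they compute. Theorem 1 uses no output values, and only one piece of one boundary. In a ReLU perceptron such a piece is flat and reveals a single hyperplane.

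**Methods.** We use the description of attention by measures (Sander et al., 2022), the transcendence theorem of Ax (1971), and a dimension count in the manner of Sontag (2002). Obtaining products from repeated differences is a standard device in approximation theory (Leshno et al., 1993). The obstruction in Section 4.3 goes back to John (1938).

## 3 Preliminaries

We use the block of Petrov et al. (2025). For $\mathbf X\in\mathbb R^{L\times d_V}$ it computes

$$\mathbf Y=\mathrm{LayerNorm}\Big(\mathbf X+\mathrm{softmax}\big(\mathbf X\mathbf W_Q\mathbf W_K^\top\mathbf X^\top/\sqrt{d_K}\big)\mathbf X\mathbf W_V\Big),$$
$$\mathbf Z=\mathrm{LayerNorm}\big(\mathbf Y+\mathrm{ReLU}(\mathbf Y\mathbf W_1)\mathbf W_2\big).$$

LayerNorm has unit gain, no shift and no regularizing constant. We stack $D$ blocks with separate weights. The loss on $k$ samples is

$$\mathcal L_k=\frac1k\sum_{i=1}^k\frac1{Ld_V}\|\mathbf Z(\mathbf X_i)-\mathbf{Target}_i\|_F^2 .$$

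All rows of the inputs and targets are required to have mean zero and variance one.

**Assumption 1.** *The sizes satisfy $n:=d_V-1\ge4$, $d_K\ge n$, $m:=d_{\rm ff}\ge1$ and $D\ge3$.*

**Effective parameters.** Let the columns of $\mathbf U\in\mathbb R^{d_V\times n}$ be an orthonormal basis of $\mathbf 1^\perp$. A normalized row is $\sqrt{d_V}\,(\mathbf Ux)^\top$ with $x$ in the unit sphere $S\subset\mathbb R^n$. Put

$$M=\tfrac{d_V}{\sqrt{d_K}}\mathbf U^\top\mathbf W_Q\mathbf W_K^\top\mathbf U,\qquad V=\mathbf U^\top\mathbf W_V^\top\mathbf U .$$

Let $a_r$ and $b_r$ be the $r$-th columns of $\mathbf U^\top\mathbf W_1$ and $\mathbf U^\top\mathbf W_2^\top$, rescaled reciprocally so that $a_r\in S$. These coordinates remove the familiar continuous symmetries. The matrix $M$ is arbitrary because $d_K\ge n$.

Write $N(z)=z/|z|$, and define

$$\varphi(z)=z+\sum_{r=1}^m\mathrm{ReLU}(\langle a_r,z\rangle)b_r,\qquad B_r=b_ra_r^\top,\qquad E_\sigma=\mathrm{Id}+\sum_{r\in\sigma}B_r .$$

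The hyperplanes $a_r^\perp$ cut $\mathbb R^n$ into open *cells*. A cell is labelled by its *pattern* $\sigma$, the set of active neurons, and $\varphi=E_\sigma$ on its closure.

**Assumption 2.** *In every block, $\|V\|_2<1$ and $\|E_\sigma-\mathrm{Id}\|_2<1$ for all $\sigma\subset\{1,\dots,m\}$.*

This holds if $\|\mathbf W_V\|_2<1$ and $\|\mathbf W_1\|_2\|\mathbf W_2\|_2<1$. It guarantees for every input the positive LayerNorm variance that Petrov et al. assume. It puts no bound on the attention scores.

Let $\mathcal W$ be the manifold of blocks $(M,V,(a_r,b_r)_r)$ satisfying Assumption 2. The trainable weights are $w\in\Theta=\mathcal W^{D-2}$, and $q=\dim\Theta$. The last two blocks form the frozen part $\eta\in\mathcal W^2$. The finite group $\Gamma$ permutes the neurons within each trainable block. Every landscape is $\Gamma$-invariant.

**Contexts and kinks.** A *context* is a finitely supported probability measure $\nu$ on $S$. For any $x\in S$, set $x_1(x)=x$ and

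$$z_l(x)=x_l(x)+\frac{\int e^{\langle x_l(x),M_lx_l(y)\rangle}V_lx_l(y)\,d\nu(y)}{\int e^{\langle x_l(x),M_lx_l(y)\rangle}\,d\nu(y)},\qquad x_{l+1}(x)=N(\varphi_l(z_l(x))).\tag{1}$$

We write $x_l(w,\nu,x)$ when the dependence matters. If $\nu$ is the empirical measure of a sequence and $x$ is one of its tokens, then $x_{D+1}(x)$ is the output at that token. The first LayerNorm of each block drops out because $\varphi$ is positively homogeneous.

By Assumption 2, the maps $x\mapsto x_l$ and $x\mapsto N(z_l)$ are homotopic to the identity of $S$, and hence onto. The same holds when each $\varphi_l$ is replaced by a fixed matrix $E_\sigma$.

A point $x$ is a *kink* of block $l$ if $\langle a_{l,r},z_l(x)\rangle=0$ for some $r$. Let $\mathrm{Kink}(w,\nu)$ be the set of kinks of blocks $1,\dots,D-1$.

## 4 Method

Assumptions 1 and 2 hold throughout.

### 4.1 One Activation Boundary Determines the Network

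**Theorem 1** (Rigidity). *For almost every $\eta$ there is an open $\Gamma$-invariant set $\Theta_\eta\subset\Theta$, with complement of measure zero, that has the following property. For each $w\in\Theta_\eta$ there are a context $\nu$ and a smooth hypersurface patch $H\subset S$, consisting of kinks of the first neuron of block $D-1$, such that for every $w'\in\Theta$,*

$$\mathrm{Kink}(w',\nu)\text{ contains a nonempty open piece of }H\quad\Longrightarrow\quad w'\in\Gamma w .$$

The competitor $w'$ need not be generic or close to $w$. Its boundary may come from any neuron in any of the first $D-1$ blocks.

The equation of $H$ is an algebraic relation among the exponentials of the attention scores. Ax's theorem allows only one such relation on a hypersurface. Two networks that share $H$ must therefore share their scores, and the weights can then be recovered block by block. The proof is in Appendices B.1 and B.2.

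### 4.2 Universality of the Loss Surface

Let $\mathcal V_L$ be the linear span of the functions $w\mapsto\langle t,x_{D+1}(w,\nu,p)\rangle$. Here $t\in\mathbb R^n$, $\nu$ is the empirical measure of a sequence of length $L$, and $p$ is one of its tokens.

**Lemma 1** (Landscapes form a vector space). *$\mathcal V_L$ is the set of functions $\alpha(\mathcal L_k-2)$, where $\alpha>0$ and $\mathcal L_k$ is the loss of a finite dataset of sequences of length $L$.*

*Proof.* A sample with tokens $p_j$ and targets $t_j\in S$ has loss $2-\frac2L\sum_j\langle t_j,x_{D+1}(p_j)\rangle$, which gives one inclusion. Conversely, take a finite sum of generators and use each of its sequences twice. At the token $p$, choose two unit targets whose sum is $-\delta t$, with one small $\delta>0$ for all generators. At every other position, choose two opposite targets. ∎

**Theorem 2** (Universality). *Let $\eta$ and $\Theta_\eta$ be as in Theorem 1, and let $K\subset\Theta_\eta$ be compact. There is $L_0$ with the following property. For every $L\ge L_0$, every continuous $\Gamma$-invariant $f:\Theta\to\mathbb R$ and every $\varepsilon>0$, there are a finite dataset of sequences of length $L$ and a number $\alpha>0$ such that*

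$$\sup_{w\in K}\big|\alpha\,(\mathcal L_k(w)-2)-f(w)\big|<\varepsilon .$$

The factor $\alpha$ is necessary, since $0\le\mathcal L_k\le4$.

The proof, in Appendix B.3, builds bump functions. We put small clusters of tokens at $q+1$ sites on $H$. Each cluster has diameter of order $h$ and comes in two versions whose moments agree below a high degree $R$. Exchanging the versions changes the output by $O(h^R)$, unless a kink passes through the cluster.

An alternating sum over all versions is thus negligible unless every site is near a kink. By Theorem 1, this happens only near the chosen weights. There, the last attention layer adds the effects of the clusters, and the last LayerNorm multiplies them.

### 4.3 Necessary Restrictions

Some weights must be excluded. For example, $M_l$ has no effect when $V_l=0$.

Long contexts are also needed. A sample loss depends on $V_1$ only through its action on $L$ vectors. If $L<n$, it is therefore annihilated, as a distribution, by every $(L+1)\times(L+1)$ minor of the matrix of operators $\partial/\partial V_1$. These equations survive sums and uniform limits. They fail for the corresponding minor of $V_1$ itself. Hence $L_0\ge n$ whenever $K$ has interior.

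As a function of $V_D$, the loss is a sum of terms that each involve a single matrix–vector product. The $2\times2$ minors, which give John's ultrahyperbolic equations, then annihilate it at every length. So the last block cannot be included. The same argument applies to any weight matrix of a multilayer perceptron with at least two rows and two columns.

## 5 Implications

**Corollary 1.** *Let $K$ and $L\ge L_0$ be as in Theorem 2, and let $f$ be continuous and $\Gamma$-invariant.*

1. *Given finitely many interior points of $K$ in distinct $\Gamma$-orbits, some dataset has a local minimum as close as desired to each, with the loss values in any prescribed strict order.*
2. *Fix a coordinate chart inside $K$ and a smooth compactly supported kernel $\kappa$. Where the convolutions are defined, $\alpha\nabla^2(\kappa*\mathcal L_k)$ can be made uniformly close to $\nabla^2(\kappa*f)$.*
3. *If two $\Gamma$-invariant probability measures on $K$ give the same averaged output on all inputs of length $L$, they are equal.*
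4. *Apply to each output token a fixed linear classifier whose logit differences determine that token. There are inputs with two soft labelings whose cross-entropy landscapes differ, after rescaling, by a function as close as desired to $f$ on $K$.*

*Proof.* For (1), approximate a function with strict minima of the required heights, and minimize over small closed balls. For (2), move the derivatives onto $\kappa$. For (3), the difference of the measures annihilates $\mathcal V_L$, and hence all invariant continuous functions. For (4), changing a soft label from $\pi$ to $\pi'$ changes the loss by $\langle\pi-\pi',\text{logits}\rangle$. This produces every sufficiently small linear functional of the output token. ∎

In particular, on these sets of weights no rule of the form "value curvature dominates query curvature" holds for the smoothed Hessians of all datasets.

## 6 Discussion and Conclusion

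For the post-norm model of Section 3, with long contexts and two generic blocks frozen on top, the closure of the rescaled landscapes on a compact set of generic weights consists of all symmetric continuous functions. An explanation of the shapes seen in practice must therefore use something more, such as the data distribution, the magnitude of the loss, or the top blocks.

The result has limits. The datasets are designed, their tokens are continuous, and $\alpha$ may be very large. Uniform approximation controls smoothed derivatives but not pointwise Hessians. We give no effective bound on $L_0$, and our construction uses exponentially many tokens in $d_{\rm ff}$, whereas the lower bound is $d_V-1$. Multiple heads, masks and biases are not treated. Whether block $D-1$ can also be trainable remains open.

## A Appendix / Auxiliary Results

### A.1 Standard Properties

**Property 1** (Ax, 1971, Theorem 3). *Let $e_1,\dots,e_p$ be analytic functions on a connected coordinate patch, linearly independent over $\mathbb Q$ modulo constants. Then $\operatorname{trdeg}_{\mathbb R}\mathbb R(e,\exp e)\ge p+\operatorname{rank}(\partial_je_i)$.*

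For a patch $Y\subset S$ with ambient coordinates $x$, this gives

$$\operatorname{trdeg}_{\mathbb R}\mathbb R(x,e,\exp e)\ge p+\dim Y.\tag{2}$$

Indeed, append coordinates to the list $e$, each raising the rank by one, until the rank is $\dim Y$. Apply Property 1 and then discard the exponentials of the appended coordinates.

**Property 2** (Differentials). *For fields $\mathbb F\subset\mathbb M$ of characteristic zero, the differentials of $u_1,\dots,u_p\in\mathbb M$ span a subspace of $\Omega_{\mathbb M/\mathbb F}$ of dimension $\operatorname{trdeg}_{\mathbb F}\mathbb F(u)$. The quotient of a finitely generated domain over a field by a nonzero prime ideal has smaller transcendence degree.*

**Property 3** (Wilkie, 1996; van den Dries, 1998). *Call a set definable if it is described by a first-order formula in the real field with exponentiation. A definable subset of a definable manifold with empty interior has smaller dimension, and its closure has measure zero. Projections do not increase dimension. A definable family of sets of dimension at most $d$, indexed by a set of dimension at most $q$, has total dimension at most $q+d$.*

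**Property 4.** *A polynomial of degree at most two that vanishes on an open piece of $S$ is a multiple of $|y|^2-1$. If $\Psi$ is an invertible affine map and $|\Psi(y)|^2-1$ is such a multiple, then $\Psi$ is linear and orthogonal.*

### A.2 Rigidity of the Sublayers

**Lemma 2** (Softmax). *Let $J\ge2$ and $A\in GL_J(\mathbb Q)$. Let $f_1,\dots,f_J$ be analytic functions on a connected real or complex patch, with field of meromorphic functions $\mathbb M$. Put $u_j=e^{f_j}$, $u_j'=e^{(Af)_j}$ and $u_0=u_0'=1$. Suppose that $\operatorname{trdeg}_{\mathbb F}\mathbb F(u)=J-1$ for a subfield $\mathbb F\subset\mathbb M$, and that*

$$\sum_{j=0}^J\alpha_ju_j=\sum_{j=0}^J\alpha_j'u_j'=0,\qquad \alpha_j,\alpha_j'\in\mathbb F\setminus\{0\}.$$

*Then there is a permutation $\pi$ of $\{0,\dots,J\}$ such that $\alpha_j'/\alpha_{\pi j}$ is independent of $j$, and $(As)_j=s_{\pi j}-s_{\pi0}$ for all $s\in\mathbb Q^J$, where $s_0=0$.*

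*Proof.* Put $C_j=\alpha_ju_j$ and $C_j'=\alpha_j'u_j'$. In $\Omega_{\mathbb M/\mathbb F}$ we have

$$\sum_{j\ge1}C_j\,\frac{du_j}{u_j}=0=\sum_{j\ge1}C_j'\,\frac{du_j'}{u_j'} .$$

By Property 2 the forms $du_j/u_j$ satisfy only one relation up to scale. So $A^\top C'=\lambda C$ with $\lambda\ne0$. Thus $C_j'=\lambda\ell_j(C_1,\dots,C_J)$, where $\ell_1,\dots,\ell_J$ are independent rational linear forms and $\ell_0=-\sum_{j\ge1}\ell_j$.

Let $t_1,\dots,t_J$ be indeterminates and $t_0=-\sum_{j\ge1}t_j$. The point $[C_1:\dots:C_J]$ is generic in projective space over $\mathbb F$. If $p$ is a common denominator for $A$, the definition of $u_j'$ therefore gives the identity of rational functions

$$(\ell_j/\ell_0)^p=c_j\prod_{i\ge1}(t_i/t_0)^{pA_{ji}},\qquad c_j\in\mathbb F .$$

The forms $\ell_j$ are pairwise nonproportional, and so are the $t_j$. Unique factorization shows that each $\ell_j$ is a multiple of some $t_{\pi j}$, and gives the stated form of $A$. Since $\sum_j\ell_j=0$, the multiples are all equal. Finally $u_j'=u_{\pi j}/u_{\pi0}$, which gives the claim about $\alpha'$. ∎

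For the feed-forward sublayer we use three conditions.

- **(G1)** Any $\min(m,n)$ of the $a_r$ are linearly independent.
- **(G2)** If $\sigma\ne\tilde\sigma$, $c,\tilde c>0$ and $\operatorname{rank}(cE_\sigma-\tilde cE_{\tilde\sigma})\le1$, then $c=\tilde c$ and the patterns differ in exactly one neuron.
- **(G3)** For nonzero $e\in\{-1,0,1,2\}^m$, the matrix $\mathrm{Id}+\sum_re_rB_r$ is not a multiple of an orthogonal matrix. In particular, $b_r\ne0$.

These conditions hold outside a proper algebraic subset of $\mathcal W$. For (G3), failure is an algebraic condition, and it does not occur when just one $b_r$ is nonzero, with $e_r\ne0$ and $b_r\perp a_r$. Condition (G2) is automatic for patterns differing in one neuron. For other pairs, the existence of a complex $[c:\tilde c]$ giving rank at most one is an algebraic condition. To see that it is proper, keep just two of the differing neurons nonzero, with independent $a$'s and independent $b$'s. The rank is then $2$ if $c=\tilde c$, and at least $n-2\ge2$ otherwise.

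**Lemma 3** (Feed-forward). *Let $\varphi$ satisfy (G1)–(G3). Let $z_j$ be points, any $n$ of them independent, with at least $(n+1)2^m$ in each cell of $\varphi$. Suppose another block in $\mathcal W$ satisfies $N(\varphi'(z_j))=PN(\varphi(z_j))$ for all $j$, with $P$ orthogonal. Then the pairs $(a_r',b_r')$ are a permutation of the pairs $(a_r,b_r)$.*

*Proof.* In each cell $\sigma$ of $\varphi$, some $n+1$ of the points lie in one closed cell $\sigma'$ of $\varphi'$. They are eigenvectors of $(PE_\sigma)^{-1}E'_{\sigma'}$ in general position. Hence

$$E'_{\sigma'}=c_\sigma PE_\sigma,\qquad c_\sigma>0.$$

The map $\sigma\mapsto\sigma'$ is injective, by (G2) and $b_r\ne0$. A central arrangement of $m$ hyperplanes has at most $2\sum_{i<n}\binom{m-1}{i}$ cells, with equality under (G1) (Cover, 1965). This number increases strictly with $m$. So the map is bijective, and $\varphi'$ has $m$ distinct hyperplanes.

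The matrices of adjacent cells of $\varphi'$ differ by some $\pm B_r'$. By (G2), the corresponding constants $c_\sigma$ agree. The adjacency graph is connected, so they all equal one number $c$. Also by (G2), each $B_r'$ equals $\pm cPB_{r^*}$ for some $r^*$. Comparing kernels shows that $r\mapsto r^*$ is injective.

Relabel so that $B_r'=\epsilon_rcPB_r$ with $\epsilon_r=\pm1$. For each cell we then have

$$(cP)^{-1}=\mathrm{Id}+\sum_r(\mathbf 1_{r\in\sigma}-\epsilon_r\mathbf 1_{r\in\sigma'})B_r .$$

By (G3) all the coefficients vanish. Thus $cP=\mathrm{Id}$, $\sigma'=\sigma$ and $B_r'=B_r$. It follows that $(a_r',b_r')=\pm(a_r,b_r)$. A point shared by a cell $\sigma\ni r$ and the closed cell $\sigma'$ shows that the sign is positive. ∎

### A.3 Two Analytic Lemmas

**Lemma 4** (Higher derivatives of LayerNorm). *If $z$ and $\omega$ are linearly independent, then every derivative of $\lambda\mapsto N(z+\lambda\omega)$ at $0$ is nonzero.*

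*Proof.* Identify their plane with $\mathbb C$ and rescale, so that $z=1$ and $\omega=-e^{i\vartheta}$ with $\sin\vartheta\ne0$. The generating function of the Legendre polynomials $P_j$ gives

$$\frac{1-\lambda e^{i\vartheta}}{\sqrt{1-2\lambda\cos\vartheta+\lambda^2}}=1+\sum_{j\ge1}\big(P_j(\cos\vartheta)-e^{i\vartheta}P_{j-1}(\cos\vartheta)\big)\lambda^j .$$

A coefficient can vanish only if both polynomials do. Consecutive Legendre polynomials have no common zero. ∎

**Lemma 5** (Exchanging a cluster). *Let $K\subset\Theta$ be compact and let $\gamma$ be a smooth compact arc in $S$. Let $\mathcal P,\mathcal P'\subset[-1,1]$ be finite multisets with equal power sums of degrees $0,\dots,R-1$. Obtain a context $\rho'$ from $\rho$ by replacing tokens $\gamma(s+h\tau)$, $\tau\in\mathcal P$, of equal mass by the tokens with $\tau\in\mathcal P'$. Suppose $\gamma([s-h,s+h])$ contains no kink of $(w,\rho)$ in the blocks before $l$. Then $z_l$ and $x_{l+1}$ change by $O(h^R)$, uniformly in $x\in S$, $w\in K$, $s$ and $\rho$.*

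*Proof.* Suppose that the map $x_i$ changes by $O(h^R)$, where $i\le l$. This is true for $i=1$. In each integral in (1), first change the map $x_i$ and then the measure.

The first change costs $O(h^R)$. So does the second, by Taylor's formula. Indeed, the patterns are constant along the arc, so $x_i(w,\rho,\gamma(\cdot))$ has uniformly bounded derivatives there. The denominator in (1) is bounded below, and $N\circ\varphi_i$ is uniformly Lipschitz on the possible values of $z_i$. This completes the induction. ∎

Lemma 5 requires no smoothness at the other tokens. This is what makes it usable on all of $K$.

## B Appendix / Proofs of the Theorems

Put $T=D-1$, let $(a,b)$ be the first neuron of block $T$, and let $g(w,\nu,x)=\langle a,z_T(x)\rangle$. Fix $J=D4^m(n+1)+(n+2)^2$.

### B.1 Rigidity in General Position

Consider weights for which all $M_l$ and $V_l$ are invertible and every block satisfies (G1)–(G3). Let $\nu=\sum_{j=0}^J\mu_j\delta_{\xi_j}$ have positive, pairwise distinct masses. Put $y_{lj}=x_l(\xi_j)$ and $v_{lj}=V_ly_{lj}$. We require:

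- **(C1)** For $l<T$, the points $z_l(\xi_j)$ satisfy the hypothesis on the points in Lemma 3.
- **(C2)** For $l\le T$, every polynomial of degree at most two vanishing at all $y_{lj}$ is a multiple of $|y|^2-1$. In particular, these points affinely span $\mathbb R^n$.
- **(C3)** For $l\le T$, the vectors $y_{lj}-y_{l0}$, $j\ge1$, are linearly independent over $\mathbb Q$.

Where the pattern matrices $E_l$ are fixed, (1) becomes

$$\zeta_l=\sum_{j=0}^J\mu_ju_{lj}(x_l+v_{lj}),\qquad x_{l+1}=N(E_l\zeta_l),\tag{3}$$

with $u_{lj}=\exp f_{lj}$ and *scores* $f_{lj}=\langle x_l,M_l(y_{lj}-y_{l0})\rangle$. Here $\zeta_l$ is a positive multiple of $z_l$, and $u_{l0}=1$. The vectors $f_l$ and $u_l$ consist of the entries with $j\ge1$.

We also use the *free version* of (3), in which the entries of $u_l$ are independent positive variables. Then $x_{l+1}$ is an analytic algebraic function of $(x,u_{\le l})$, and it extends analytically to $u=0$. It has two properties.

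- **(F1)** For fixed $u$, the map $x\mapsto x_l$ is a diffeomorphism of $S$, because $|v_{lj}|<1$.
- **(F2)** For fixed $(x,u_{<l})$, the point $x_{l+1}$ covers an open subset of $S$ as $u_l$ varies, because the $v_{lj}$ affinely span.

Let $\bar x$ consist of $n-1$ coordinates of $x$. Suppose $(\bar x,u_{\le l})$ are algebraically independent as functions on a patch. Then any analytic algebraic identity in these variables on the patch holds in the free version. Otherwise the constant term of a minimal polynomial would give an algebraic dependence. We call this *transfer*.

**Lemma 6.** *The scores $f_{lj}$, for $l\le T$ and $j\ge1$, are $\mathbb Q$-independent modulo constants on every open subset of $S$ with fixed patterns.*

*Proof.* For the first block this follows from (C3). Suppose it holds through block $l$. The scores are algebraic over $\mathbb R(\bar x,u_{\le l})$, so (2) makes these variables algebraically independent. By (C3), a relation involving block $l+1$ expresses a nonzero linear form in $x_{l+1}$ through $x_1,\dots,x_l$. After transfer, this contradicts (F2). ∎

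Let $H$ be a connected analytic hypersurface patch on which $g=0$ and which contains no kink of the blocks before $T$. The last requirement is:

- **(C4)** The scores remain $\mathbb Q$-independent modulo constants on $H$.

**Proposition 1.** *Under these conditions, if $\mathrm{Kink}(w',\nu)$ contains a nonempty open piece of $H$, then $w'\in\Gamma w$.*

*Proof.* Primes refer to $w'$. There are finitely many patterns and neurons. After shrinking $H$, the primed network therefore obeys (3) on $H$ with fixed matrices, and one function $g'=\langle a',\zeta'_{T'}\rangle$ vanishes on $H$, where $T'\le T$. We may also assume that the coordinate omitted from $\bar x$ does not vanish on $H$. Let $\mathbb M$ be the field of meromorphic functions on $H$.

**Step 1: The relation on $H$.** Put $\theta=\langle a,x_T\rangle$ and $c_j=\langle a,v_{Tj}\rangle$. The $c_j$ are not all equal. On $H$,

$$\hat g:=\sum_{j=0}^J\mu_ju_{Tj}(\theta+c_j)=0.\tag{4}$$

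Let $\mathbb F$ be the algebraic closure of $\mathbb R(\bar x,u_{<T})$ in $\mathbb M$. Equation (4) is a nontrivial affine relation for $u_T$ over $\mathbb F$. On the other hand, (2) and (C4) give $\operatorname{trdeg}\mathbb R(\bar x,u_{\le T})\ge TJ+n-2$. Hence $(\bar x,u_{<T})$ are algebraically independent, and $\operatorname{trdeg}_{\mathbb F}\mathbb F(u_T)=J-1$.

Transfer is therefore available on $H$. Together with (F2), it gives:

- **(F3)** The constant $1$ and the entries of $x_1,\dots,x_T$ are linearly independent over $\mathbb R$ on $H$.

**Step 2: The relation involves every score.** Define $C_{lj}=u_{lj}\,\partial\hat g/\partial u_{lj}$ in the free version, for $j\ge1$. We claim that these functions are $\mathbb Q$-independent on $H$.

Suppose $\sum\varrho_{lj}C_{lj}=0$. Put $\varrho_{T0}=0$ and $\dot\theta=\sum_{l<T,j}\varrho_{lj}u_{lj}\,\partial\theta/\partial u_{lj}$. Then

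$$\sum_{j=0}^J\mu_ju_{Tj}\big[\varrho_{Tj}(\theta+c_j)+\dot\theta\big]=0 .$$

By Step 1, this affine relation is a multiple of (4). Therefore

$$\varrho_{Tj}(\theta+c_j)(\theta+c_0)=\dot\theta\,(c_j-c_0).$$

Transfer this identity and set $u=0$. There $\dot\theta=0$, while $\theta$ is nonconstant by (F1). So all $\varrho_{Tj}$ vanish, and then $\dot\theta\equiv0$. The linear Taylor terms of $\dot\theta$ give $\varrho_{lj}\,\partial\theta/\partial u_{lj}|_{u=0}\equiv0$ for $l<T$.

It remains to show that this partial derivative is not identically zero. With the later $u$'s set to zero, $\theta=\tilde\theta(\zeta_l)$ for a smooth nonconstant function $\tilde\theta$ on $\mathbb R^n\setminus\{0\}$ that is homogeneous of degree zero. By Euler's identity, the partial derivative is $\mu_j$ times the derivative of $\tilde\theta$ in the direction $e=v_{lj}-v_{l0}\ne0$.

By (F1), $\zeta_l$ meets every ray as $x$ varies. If the derivative vanished identically, every $\zeta\notin\mathbb Re$ would satisfy $\tilde\theta(\zeta)=\lim_{s\to\infty}\tilde\theta(\zeta+se)=\tilde\theta(e)$. This contradiction proves the claim.

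**Step 3: The scores span the same space.** Let $\Lambda$ be the $\mathbb Q$-span of the scores on $H$, modulo constants. Let $\Lambda'$ be the corresponding span for the primed blocks $1,\dots,T'$. Consider the $\mathbb M$-linear map

$$\mathbb M^{n-1}\oplus\big(\mathbb M\otimes_{\mathbb Q}(\Lambda+\Lambda')\big)\to\Omega_{\mathbb M/\mathbb R},\qquad (c,\;C\otimes f)\mapsto c\cdot d\bar x+C\,\frac{d(e^f)}{e^f}.$$

All scores are algebraic over the field generated by $\bar x$ and their exponentials. By (2) and Property 2, the kernel of this map has dimension at most one. Differentiating (4) gives an element of the kernel with second component $\Xi=\sum C_{lj}\otimes f_{lj}\ne0$.

We now find a kernel element from the primed network. Extend its formulas (3), with $u'=\exp f'$, to all of $S$. Let $\mathcal R_l$ be the real algebra generated by the entries of $x_1',\dots,x_{l+1}'$ and $u'_{\le l}$. It is a domain, since it consists of analytic functions on $S$. The element $g'\in\mathcal R_{T'}$ is nonzero because $N(\zeta'_{T'})$ is onto.

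Take the least $l\ge0$ for which a nonzero element of $\mathcal R_l$ vanishes on $H$. The primed scores through block $l$, if there are any, belong to $\mathcal R_{l-1}$. They therefore have the same $\mathbb Q$-rank $p$ modulo constants on $S$ and on $H$. We have $\operatorname{trdeg}\mathcal R_l\le n-1+p$, and restriction to $H$ lowers the transcendence degree. So $\bar x$ and the exponentials of $p$ independent primed scores are algebraically dependent on $H$. This gives a nonzero kernel element with second component in $\mathbb M\otimes\Lambda'$.

The two kernel elements are proportional, so $\Xi\in\mathbb M\otimes\Lambda'$. If a $\mathbb Q$-linear functional $\ell$ vanishes on $\Lambda'$, then $\sum\ell(f_{lj})C_{lj}=0$. By Step 2, $\ell$ vanishes on $\Lambda$. Hence $\Lambda\subset\Lambda'$.

Since $\dim\Lambda=TJ$ and $\dim\Lambda'\le T'J$, we conclude that $T'=T$ and $\Lambda'=\Lambda$, and that the primed scores are independent too.

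**Step 4: The scores agree.** We prove by induction that $x_l'=O_lx_l$ on $H$ for an orthogonal $O_l$, and that $f_l'=f_l$. We have $O_1=\mathrm{Id}$. Suppose $x_l'=O_lx_l$ and the earlier scores agree. Each $f'_{lj}$ is then a linear form in $x_l$. By Step 3 and (F3), $f_l'=Af_l$ for some $A\in GL_J(\mathbb Q)$.

*The case $l<T$.* Now $x'_{l+1}$ is an analytic algebraic function of $(x,u_{\le l})$. By transfer and (F2), the expression of $f'_{l+1}$ in the unprimed scores involves no block after $l+1$. Its coefficient matrix on $f_{l+1}$ is invertible, because the primed scores are independent. The entries of $f_{l+1}$ span all linear forms in $x_{l+1}$. Hence, in the free version,

$$x_{l+1}=Px'_{l+1}+\text{an affine function of }x_1,\dots,x_l$$

for a constant matrix $P$. Vary $u_l$ alone. By (F2), $P$ is invertible, and Property 4 gives $x'_{l+1}=O_{l+1}x_{l+1}$ with $O_{l+1}=P^{-1}$ orthogonal.

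Next fix $u$ and vary $x$. Put $\bar v=\sum_j\mu_ju_{lj}v_{lj}/\sum_j\mu_ju_{lj}$, and define $\bar v'$ in the same way. By (F1), for all $y\in S$,

$$\big[E_l^{-1}O_{l+1}^{-1}E_l'(O_ly+\bar v')\big]\wedge(y+\bar v)=0.$$

Each component is a polynomial of degree at most two whose quadratic part vanishes on a subspace of codimension two. By Property 4 it is the zero polynomial. Its linear terms at $y=-\bar v$ show that the bracket vanishes at that point. Thus $\bar v'=O_l\bar v$.

This identity extends meromorphically to $f_l\in\mathbb C^J$. The $v_{lj}$ are not all equal, so $\bar v$ has a pole along a patch of the hypersurface $\sum_j\mu_je^{f_{lj}}=0$. The denominator of $\bar v'$ must vanish on that patch. Lemma 2, over $\mathbb C$, shows that $\mu_j/\mu_{\pi j}$ is constant. The masses sum to one and are distinct, so $\pi$ and $A$ are identities. It also follows that

$$V_l'y'_{lj}=O_lV_ly_{lj}\qquad(l<T).\tag{5}$$

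*The case $l=T$.* Put $\theta'=\langle a',O_Tx_T\rangle$ and $c_j'=\langle a',v'_{Tj}\rangle$. Apply Lemma 2 over $\mathbb F$ to (4) and $g'=0$. The coefficients are nonzero by (F3). We obtain

$$\mu_j\mu_{\pi0}(\theta'+c_j')(\theta+c_{\pi0})=\mu_0\mu_{\pi j}(\theta'+c_0')(\theta+c_{\pi j}).$$

By transfer and (F1), this holds for every $x_T\in S$. The nonzero quadratic form $\theta'\theta$ has rank at most two. Property 4 therefore forces $\mu_j\mu_{\pi0}=\mu_0\mu_{\pi j}$. Again $\pi$ and $A$ are identities.

**Step 5: The weights agree.** Step 4 and (F3) give

$$M_l'(y'_{lj}-y'_{l0})=O_lM_l(y_{lj}-y_{l0})\qquad(l\le T).\tag{6}$$

The right sides span $\mathbb R^n$. So $M_l'$ is invertible, and the $y'_{lj}$ are the images of the $y_{lj}$ under an invertible affine map. By (C2) and Property 4, $y'_{lj}=P_ly_{lj}$ with $P_l$ orthogonal.

Suppose the blocks before $l<T$ agree up to permutation of neurons. Then $y'_{lj}=y_{lj}$ and $O_l=\mathrm{Id}$. Equations (5) and (6) give $V_l'=V_l$ and $M_l'=M_l$. The points $z_l(\xi_j)$ are therefore the same in both networks. Lemma 3 with $P=P_{l+1}$ identifies the feed-forward sublayer. Induction on $l$ finishes the proof. ∎

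### B.2 Proof of Theorem 1

Call $(w,\eta)$ *pinned* if there are a context $\nu$ with $J+1$ atoms and an open ball $\mathbb B\subset S$ such that $H=\{x\in\mathbb B:g(w,\nu,x)=0\}$ is nonempty and the following hold.

- **(P1)** $V_D$ is invertible, $b\ne0$, and the $a_r$ within each block are distinct. No atom and no point of $\mathbb B$ is a kink of a block before $T$. No other neuron of block $T$ has a kink in $\mathbb B$. The map $x\mapsto N(z_T)$ is a local diffeomorphism on $\mathbb B$.
- **(P2)** The implication in Theorem 1 holds.
- **(P3)** As $x$ ranges over any nonempty open piece of $H$, the covectors $d_wg(w,\nu,x)$ span the cotangent space of $\Theta$.

The pinned set is definable and $\Gamma$-invariant. We show below that it is dense. By Property 3, its interior then has a null complement. We define $\Theta_\eta$ as the slice of this interior at $\eta$, and Fubini's theorem gives Theorem 1.

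**Choice of the context.** Start with weights that are generic as in Appendix B.1, and with the masses $(1,0,\dots,0)$. Then $z_l=x_l+v_{l0}$. So the maps $x\mapsto x_l$ and $x\mapsto N(z_l)$ are homeomorphisms, and they are local diffeomorphisms away from earlier kinks. The same is true of the trajectory of the atom $\xi_0$, on which a block acts by $y\mapsto N(\varphi(y+Vy))$.

We can therefore choose all atoms away from kinks, with enough of them in each cell for (C1). We also choose a point $x^0$ away from the kinks of the blocks before $T$. We take $N(z_T(x^0))$ as close as we like to a point of $a^\perp$ that lies on no other hyperplane of block $T$.

For $l\le T$, the maps from $(\xi_j)_j$ to $(y_{lj})_j$ and to $(N(z_l(\xi_j)))_j$ have block triangular, invertible Jacobians. All these properties persist for nearby positive, distinct masses. A generic small perturbation of the atoms then gives (C1)–(C3).

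**Choice of the patch.** By Lemma 6, each nontrivial rational combination of the scores is nonconstant near $x^0$. Move $x^0$ slightly so that these countably many functions all have nonzero differential there.

Now change $a$ slightly, to a generic unit vector orthogonal to $z_T(x^0)$. This affects no score. The map $a\mapsto d_xg(x^0)$ is a linear isomorphism from $z_T(x^0)^\perp$ onto the cotangent space of $S$. So $d_xg(x^0)$ is parallel to none of those differentials. This gives (C4) and (P1).

**The rank condition.** Fix $\eta$ and $\nu$, and let $w$ vary in a small connected neighbourhood. In a coordinate box around $x^0$, the set $g=0$ is an analytic graph $s=s(t;w)$. Conditions (P1), (C1) and (C2) are open. Conditions (C3) and (C4) follow from countably many analytic inequations that hold at the centre, so they hold for almost every $w$. By Proposition 1, so does (P2).

Choose such a $w$ at which the span of the covectors $d_ws(t;w)$, over all $t$, has its maximal dimension $q'$. Select $q'$ values of $t$ that give independent covectors. The common level set of these $q'$ functions is locally a manifold of dimension $q-q'$. By maximality, every $s(t;\cdot)$ is constant on it. By (P2) it lies in the finite set $\Gamma w$, so $q'=q$.

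On the graph, $d_wg$ is a nonzero multiple of $d_ws$. Analyticity in $t$ now gives (P3). Taking a small ball around a point of the graph, we see that $(w,\eta)$ is pinned. All changes of the weights were arbitrarily small, which proves density. ∎

### B.3 Proof of Theorem 2

**Proposition 2.** *Let $(w_0,\eta)$ be pinned, and let $K^+\subset\Theta$ be a compact $\Gamma$-invariant neighbourhood of $w_0$. There is an open neighbourhood $U'$ of $w_0$ such that, for all large $L$, every continuous $\Gamma$-invariant function supported in $\Gamma U'$ is a uniform limit on $K^+$ of elements of $\mathcal V_L$.*

This implies Theorem 2. Take a compact invariant neighbourhood $K^+$ of $\Gamma K$, and cover $\Gamma K$ by finitely many sets $\Gamma U'$. Decompose $f$ by an invariant partition of unity, approximate each piece, and apply Lemma 1. The resulting $L_0$ depends only on the cover.

*Proof of Proposition 2.* Let $\nu$, $\mathbb B$ and $H$ be as in the definition of a pinned point. Put $I=q+1$ and $R=3I+1$.

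**Step 1: A probe token.** For a token $p$, write $p_D=x_D(p)$. In a context $\rho$, define

$$\psi(y)=e^{\langle p_D,M_Dy\rangle}(p_D+V_Dy),\qquad\zeta=\int\psi(x_D(y))\,d\rho(y),\qquad G=\langle t,N\circ\varphi_D\rangle .$$

Then $\langle t,x_{D+1}(p)\rangle=G(\zeta)$. On $\mathbb B$ we have $x_D=N(Ez_T+\mathrm{ReLU}(g)\,b)$ for a fixed pattern matrix $E$. Put

$$\omega(x)=\frac{d}{dr}\Big|_{r=0}\psi\big(N(Ez_T(x)+rb)\big).$$

Work first at $(w_0,\nu)$. By (P1), there is $x^*\in H$ at which $Ez_T$ is not parallel to $b$. The derivative $e$ of $N(Ez_T(x^*)+rb)$ at $r=0$ is then nonzero.

The map $p\mapsto p_D$ is onto, so we can choose $p_D$ orthogonal to $M_De$ and $V_De$. Then $\omega(x^*)$ is a positive multiple of $V_De\ne0$ and is orthogonal to $p_D$, whereas $\langle\zeta,p_D\rangle>0$. So $\zeta$ and $\omega(x^*)$ are independent.

The kinks lie in finitely many zero sets of nonzero analytic functions. We may thus move $p$ slightly so that it is a kink of no block. Now $\varphi_D$ is linear and invertible near $\zeta$. By Lemma 4 we can choose $t$ so that

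$$\nabla^{2I}G(\zeta)\big[\omega(x^1),\omega(x^1),\dots,\omega(x^I),\omega(x^I)\big]\ne0\tag{7}$$

whenever all the points $x^i$ are close to $x^*$.

**Step 2: The sites.** For $w\notin\Gamma w_0$, the definable set $H\cap\mathrm{Kink}(w,\nu)$ has dimension at most $\dim H-1$, by (P2). The $I$-tuples contained in one of these sets form a set of dimension at most

$$q+I(\dim H-1)<I\dim H .$$

Using (P3) as well, we can choose $x^1,\dots,x^I\in H$ near $x^*$ with two properties. The covectors $d_wg(w_0,\nu,x^i)$ span. Moreover, only the weights in $\Gamma w_0$ have all the $x^i$ in $\mathrm{Kink}(w,\nu)$.

Choose analytic curves $\gamma_i$ in $\mathbb B$ with $\gamma_i(0)=x^i$, along which $g$ has positive derivative. For small $s\in\mathbb R^I$, form a sequence of length $L$ containing $p$ once and each $\gamma_i(s_i)$ exactly $2R$ times. Fill the other positions with atoms of $\nu$, in proportions that tend to their masses as $L\to\infty$. Let $\nu_s$ be its empirical measure, and put

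$$g_i(w,s)=g(w,\nu_s,\gamma_i(s_i)),\qquad\lambda_i(w,s)=\frac{d}{d\tau}\Big|_{\tau=s_i}g(w,\nu_s,\gamma_i(\tau)).$$

Near $(w_0,0)$ the relevant patterns are fixed, so $g_i$ depends analytically on $w$, $s$ and the masses. As $L\to\infty$, it converges in $C^1$ to $g(w,\nu,\gamma_i(s_i))$. The limiting system has a positive diagonal Jacobian in $s$ and a Jacobian of rank $q$ in $w$.

By the implicit function theorem, there are a closed cube $Q_0$ centred at $0$ and a compact neighbourhood $U\subset K^+$ of $w_0$, disjoint from its other $\Gamma$-translates, such that the following hold for all large $L$.

- **(a)** On $U\times Q_0$, the points $\gamma_i(s_i)$ stay away from all kinks of blocks $1,\dots,T$ except $g=0$. The probe stays away from the kinks of block $D$. The $\lambda_i$ are positive, and (7) holds at the points $\gamma_i(s_i)$ in the context $\nu_s$.
- **(b)** For $w\in U$, the map $s\mapsto(g_i(w,s))_i$ is a diffeomorphism of $Q_0$ onto its image, with an interior zero $s(w)$. The map $w\mapsto s(w)$ is continuous and injective.

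For each $w$ in the closure of $K^+\setminus\Gamma U$, some site lies outside $\mathrm{Kink}(w,\nu)$. The pre-activations are uniformly continuous in the weights, the token and the context, the last in total variation. By compactness there is a smaller cube $Q=[-r,r]^I$ such that, for all large $L$:

- **(c)** For each $w\in K^+\setminus\Gamma U$, some arc $\gamma_i([-2r,2r])$ contains no kink of blocks $1,\dots,T$, wherever the $2RI$ added tokens are placed.

Choose an open neighbourhood $U'$ of $w_0$, with closure in the interior of $U$, such that $s(\overline{U'})$ lies in the interior of $Q$ for all large $L$. Fix such an $L$. Constants may now depend on $L$, and $h$ will tend to zero.

**Step 3: The clusters.** Let $\mathcal P_\pm\subset[-1,1]$ be the $R$ points where the Chebyshev polynomial of degree $R$ equals $\pm\frac12$. The two sets are disjoint and each has sum zero. By Newton's identities, their power sums agree through degree $R-1$.

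For $\epsilon\in\{\pm1\}^{I\times2}$, replace the $2R$ copies of $\gamma_i(s_i)$ by the tokens $\gamma_i(s_i+h\tau)$, where $\tau$ runs through $\mathcal P_{\epsilon_{i1}}$ and then through $\mathcal P_{\epsilon_{i2}}$. Call the resulting context $\nu^\epsilon_{s,h}$. Define

$$\Phi_h(w,s)=\sum_\epsilon\Big(\prod_{i=1}^I\epsilon_{i1}\epsilon_{i2}\Big)\big\langle t,x_{D+1}(w,\nu^\epsilon_{s,h},p)\big\rangle .$$

For each $s\in Q$, the function $\Phi_h(\cdot,s)$ belongs to $\mathcal V_L$.

For $w\in K^+\setminus\Gamma U$, take $i$ from (c) and pair the terms that differ only in $\epsilon_{i1}$. Lemma 5 with $l=D$ gives

$$\Phi_h(w,s)=O(h^R)\quad\text{uniformly on }(K^+\setminus\Gamma U)\times Q.\tag{8}$$

**Step 4: The expansion on $U$.** By (a) and Lemma 5 with $l=T$, the maps $z_T$ and $x_D$ for different $\epsilon$ differ by $O(h^R)$. They differ from the maps for $\nu_s$ by $O(h^2)$, because the clusters have sum zero.

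Let $F=\psi\circ x_D$ be computed in the context with all signs positive. The vector $\zeta$ for the signs $\epsilon$ is then

$$\zeta^\epsilon=\zeta^-+\sum_{(i,j):\,\epsilon_{ij}=1}\Delta_i+O(h^R),\qquad\Delta_i=\frac1L\Big(\sum_{\tau\in\mathcal P_+}-\sum_{\tau\in\mathcal P_-}\Big)F(\gamma_i(s_i+h\tau)),$$

where $\zeta^-$ corresponds to all signs negative. Up to $O(h^R)$, the sum $\Phi_h$ is thus the mixed finite difference of the smooth function $G$ with increments $\Delta_1,\Delta_1,\dots,\Delta_I,\Delta_I$.

Along the $i$-th arc the pre-activation is $g_i+h\tau\lambda_i+O(h^2)$. Fix $C>1+\max_i\sup\lambda_i$. If some $|g_i|>Ch$, that arc contains no kink. Then $\Delta_i=O(h^R)$, and hence $\Phi_h=O(h^R)$.

Otherwise, expand $F$ to first order in the position on the arc and in the ReLU output. The terms affine in $\tau$ cancel, leaving

$$\Delta_i=\frac{h\lambda_i}{L}\,\beta\Big(\frac{g_i}{h\lambda_i}\Big)\,\omega(\gamma_i(s_i))+O(h^2),\qquad\beta(v)=\Big(\sum_{\tau\in\mathcal P_+}-\sum_{\tau\in\mathcal P_-}\Big)\mathrm{ReLU}(v+\tau).$$

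The function $\beta$ is continuous and supported in $[-1,1]$. It is not identically zero, because the two sets are disjoint.

Write the mixed difference as the integral of $\nabla^{2I}G[\Delta_1,\Delta_1,\dots,\Delta_I,\Delta_I]$ over a unit cube. Combining the two cases gives, uniformly on $U\times Q$,

$$\Phi_h=h^{2I}\mathcal A(w,s)\prod_{i=1}^I\beta\Big(\frac{g_i}{h\lambda_i}\Big)^2+O(h^{2I+1})\,\mathbf 1\{\max_i|g_i|\le Ch\}+O(h^R).\tag{9}$$

Here $\mathcal A$ is $L^{-2I}\prod_i\lambda_i^2$ times the quantity (7). By (a), it is continuous and never zero. The squares in (9) are the reason for using two clusters at each site: $\beta$ has integral zero, while $\beta^2$ does not.

**Step 5: Superposition.** For a continuous function $\chi$ supported in $Q$, put

$$f_h(w)=h^{-3I}\int\chi(s)\,\Phi_h(w,s)\,ds.$$

Riemann sums show that $f_h$ lies in the uniform closure of $\mathcal V_L$ on $K^+$. Since $R=3I+1$, equation (8) gives $f_h=O(h)$ outside $\Gamma U$.

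For $w\in U$, condition (b) places the set $\{\max_i|g_i|\le Ch\}$ within distance $O(h)$ of $s(w)$. Its volume is $O(h^I)$, so both error terms in (9) contribute $O(h)$. In the main term, change variables to $(g_i/h)_i$. We obtain, uniformly on $U$,

$$f_h(w)\longrightarrow\tilde{\mathcal A}(w)\,\chi(s(w)),\qquad\tilde{\mathcal A}(w)=\Big(\int\beta^2\Big)^I\,\frac{\mathcal A\prod_i\lambda_i}{|\det(\partial g_i/\partial s_j)|}\bigg|_{s=s(w)} .$$

The function $\tilde{\mathcal A}$ is continuous and never zero.

Now let $f$ be continuous, invariant and supported in $\Gamma U'$. Since $s$ is injective on the compact set $U$, the rule $\chi(s(w))=f(w)/\tilde{\mathcal A}(w)$ defines a continuous function on $s(U)$. It vanishes outside $s(\overline{U'})$. By Tietze's theorem and a cutoff, it extends to a continuous function supported in $Q$.

With this choice, $f_h\to f$ uniformly on $U$, and by invariance on $\Gamma U$. On the rest of $K^+$ we have $f=0$ and $f_h\to0$ uniformly. This proves Proposition 2, and with it Theorem 2. ∎
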